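# Hereditary Trace-Norm and Max-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sign matrix can have low trace-complexity and high max-complexity because a small hard submatrix is hidden inside it. We ask how high the max-complexity can be when *every* submatrix has low trace-complexity. For $n\times n$ matrices we show that the largest possible ratio is $\Theta(\sqrt{\log n})$. When the trace-complexity of all submatrices is bounded by a constant, much more is true: the max-complexity is at most polynomial in $\log\log n$, and the randomized communication complexity is $O(\log\log\log n)$. We show that both bounds have the right form.

## 1 Introduction

Suppose we wish to fit a sign matrix $Y$, with margin one, by a product $UV^\top$. We may charge for the longest rows of $U$ and $V$, or for their mean squared lengths. The first choice leads to the max-complexity $\mathrm{mc}(Y)$, also called margin complexity, and the second to the trace-complexity $\mathrm{tc}(Y)$. Srebro and Shraibman [1] showed that $\mathrm{tc}(Y)$ can be less than three while $\mathrm{mc}(Y)$ is of order $n^{1/3}$.

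Their example is a Hadamard matrix padded with ones. The trace-complexity does see the difficulty of this matrix, once it is applied to the right rows and columns. Is hiding a submatrix the only way to separate the two measures? To make the question precise, let the *hereditary trace-complexity* $\mathrm{htc}(Y)$ be the largest trace-complexity of a submatrix of $Y$. Then $\mathrm{htc}(Y)\le\mathrm{mc}(Y)$, and we ask for a converse.

We first prove that $\mathrm{mc}(Y)=O(\sqrt{\log n})\,\mathrm{htc}(Y)$, together with the corresponding inequality between the norms of a real matrix (Section 3). We then show that the factor $\sqrt{\log n}$ is attained, and that no function of $\mathrm{htc}(Y)$ alone bounds $\mathrm{mc}(Y)$ (Section 4).

Our main result concerns matrices with $\mathrm{htc}(Y)\le h$ for a constant $h$ (Section 5). For these,
$$\mathrm{mc}(Y)\le(\log\log n)^{C(h)},$$
and an entry of $Y$ can be computed with $O_h(\log\log\log n)$ bits of randomized communication. The examples of Section 4 show that, for sufficiently large constant $h$, the communication bound is tight. They also show that the exponent $C(h)$ must tend to infinity with $h$.

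**Weighted Trace-Norms** The max-norm is the maximum of the trace-norm over all weightings of the rows and columns [2], and restricting the weights gives intermediate norms [3]. Our question is what is lost by using only weights that are uniform on their support. Rounding weights to powers of two bounds the loss by $O(\log n)$. We know of no better earlier bound, even for constant $\mathrm{htc}$. Work on Boolean matrices of bounded normalized trace-norm [4, 5] finds large structured submatrices, including ones of bounded max-norm, but does not bound the max-complexity of the whole matrix.

**Regular Subgraphs** Tomon [6] observed that his lower bound on the max-norm of four-cycle-free matrices would be simpler if dense graphs always had dense, nearly regular subgraphs. This is the subject of the Erdős–Sauer problem, where the threshold for the average degree is $\log\log n$ [7, 8, 9]. Our examples are built on the random graphs of Pyber, Rödl and Szemerédi [7] and their refinement in [9]. From Janzer and Sudakov [8] we take the ideas of grouping vertices by their approximate log-degree, and of equalizing degrees by sampling when codegrees are small. Here, however, large codegrees cannot simply be removed, since passing to a subgraph can destroy the cancellations that make a sign pattern hard. We handle them by an induction on the Littlestone dimension.

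## 2 Preliminaries

**Notation** Rows are indexed by $x$, columns by $y$, and $X_{IJ}$ is a submatrix. Logarithms are base two. We write $|v|$ for the Euclidean norm, and $\|X\|_2$, $\|X\|_{\rm Fro}$, $\|X\|_\Sigma$ for the spectral, Frobenius and trace norms. Recall that $\|X\|_\Sigma=\min_{X=UV^\top}\|U\|_{\rm Fro}\|V\|_{\rm Fro}$. The max-norm $\|X\|_{\max}$ is the same minimum with the largest row norms in place of the Frobenius norms. Finally, $\|A\|_{\infty\to1}$ is the maximum of $u^\top Av$ over sign vectors $u,v$.

**Complexity** For $Y\in\{\pm1\}^{n\times m}$ let $\mathrm{SP}^1(Y)=\{X: X_{xy}Y_{xy}\ge1\text{ for all }x,y\}$. The minima of $\|X\|_{\max}$ and $\|X\|_\Sigma/\sqrt{nm}$ over this set are $\mathrm{mc}(Y)$ and $\mathrm{tc}(Y)$. We define
$$\mathrm{htc}(Y)=\max_{I,J}\mathrm{tc}(Y_{IJ}),\qquad \|X\|_{\rm her}=\max_{I,J}\frac{\|X_{IJ}\|_\Sigma}{\sqrt{|I||J|}}.$$
Both $\mathrm{mc}(Y)$ and $\|Y\|_{\rm her}$ lie between $\mathrm{htc}(Y)$ and $\|Y\|_{\max}$.

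**Discrepancy** For a measure $\mu$ on the entries, let $\mathrm{disc}_\mu(Y)=\|\mu\circ Y\|_{\infty\to1}$, where $\circ$ is the entrywise product.

**Theorem 1 (Grothendieck Factorization [11, Theorem 5.3]).** *Every real matrix $A$ can be written as $A_{xy}=\sqrt{p_xq_y}\,Q_{xy}$, with probability vectors $p,q$ and $\|Q\|_2\le2\|A\|_{\infty\to1}$.*

In particular, $\mathrm{mc}(Y)\ge1/(2\,\mathrm{disc}_\mu(Y))$ for every distribution $\mu$ (see [13]).

We also use the following consequence of symmetrization and contraction [12]. For independent random variables $\zeta_i\ge0$, independent random signs $\varepsilon_i$, vectors $a_i$ and a bounded set $\mathcal U$,
$$\mathbf E\sup_{u\in\mathcal U}\sum_i(\zeta_i-\mathbf E\zeta_i)\,|\langle u,a_i\rangle|\le2\,\mathbf E\sup_{u\in\mathcal U}\Big\langle u,\sum_i\varepsilon_i\zeta_ia_i\Big\rangle.\tag{1}$$

**Communication** Alice holds $x$ and Bob holds $y$. We write $\mathrm{rcc}(Y)$ for the number of bits they must exchange, using public coins, to compute $Y_{xy}$ with error at most $1/3$. A deterministic protocol of cost $c$ partitions the entries into at most $2^c$ rectangles, so taking expected outputs gives
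$$\mathrm{mc}(Y)\le3\cdot2^{\mathrm{rcc}(Y)}.\tag{2}$$
We allow outputs in $\{-1,0,1\}$. The *correlation* of a protocol under $\mu$ is $\mathbf E[\text{output}\cdot Y_{xy}]$.

**Littlestone Dimension** Consider a complete binary tree whose internal nodes are labeled by rows, with the two edges leaving each node labeled $\pm1$. The columns *shatter* the tree if each root-to-leaf path agrees with some column. The largest depth of a shattered tree is $\mathrm{ld}(Y)$. If a row splits a set of columns into two nonempty parts, one part has smaller dimension than the set. Consequently there is a deterministic online algorithm that predicts the entries of an unknown column, presented in any order, with at most $\mathrm{ld}(Y)$ mistakes [14].

**Lemma 1.** *Both $\mathrm{ld}(Y)$ and $\mathrm{ld}(Y^\top)$ are bounded by a function of $\mathrm{htc}(Y)$.*

*Proof.* Dimension $d$ forces a triangular sign submatrix $T_k$ with $k=\lfloor\log d\rfloor$ (Shelah; see [15, Theorem 3]). The matrix with entries $1/(y-x+\frac12)$ has the signs of $T_k$, and has spectral norm at most $\pi$ by Hilbert's inequality. The absolute values of its entries sum to $\Omega(k\log k)$. By duality of the spectral and trace norms, $\mathrm{tc}(T_k)=\Omega(\log k)$. □

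## 3 Between the Hereditary Trace-Norm and the Max-Norm

We treat real and sign matrices together. A *box* $\mathcal B$ is the set of matrices whose entries lie in prescribed nonempty closed intervals. Examples are $\{X\}$ and $\mathrm{SP}^1(Y)$. For $h>0$, call $\mathcal B$ *$h$-hereditary* if for all $I,J$ some $X\in\mathcal B$ has $\|X_{IJ}\|_\Sigma\le h\sqrt{|I||J|}$. Put $\ell_{xy}(t)=\inf_{X\in\mathcal B}tX_{xy}$.

The next lemma says that non-uniform column weights cost only a constant, as long as the columns are lighter than the rows. The sampling in its proof is in the spirit of the Kashin–Tzafriri theorem (see [11]).

**Lemma 2.** *Let $\mathcal B$ be $h$-hereditary, let $\|Q\|_2\le1$, and let $I$ be a set of $s$ rows. Put $g_y=\max\big(0,\sum_{x\in I}\ell_{xy}(Q_{xy})\big)$. If $0\le q_y\le1/s$ and $\sum q_y\le1$, then $\sum_y\sqrt{q_y}\,g_y\le6h\sqrt s$.*

*Proof.* Discard the columns with $g_y=0$, and write $Q_y,X_y$ for columns restricted to $I$. Since $g_y\le\langle X_y,Q_y\rangle$ for all $X\in\mathcal B$, we have $\sum_{y\in J}g_y\le h\sqrt{s|J|}$ for every $J$. Hence at most $s$ columns have $g_y>h$, and they contribute at most $h\sqrt s$.

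For the other columns put $\rho_y=g_y^2/h^2$ and $N=\sum\rho_y$. By Cauchy–Schwarz it suffices to prove $N\le25s$. Form $J$ by taking each such $y$ independently with probability $\rho_y$, and let
$$Z=\max_{|u|\le1}\sum_{y\in J}|\langle u,Q_y\rangle|/\sqrt{\rho_y}.$$
For fixed $u$ the sum has expectation at most $\sqrt N$. Also $\sum|Q_y|^2\le s$, so (1) gives $\mathbf EZ\le\sqrt N+2\sqrt s$.

Choose $X\in\mathcal B$ with $X_{IJ}=UV^\top$, $\|U\|_{\rm Fro}=1$ and $\|V\|_{\rm Fro}\le h\sqrt{s|J|}$. At least half the rows of $V$ have norm at most $h\sqrt{2s}$. For the corresponding columns,
$$h=g_y/\sqrt{\rho_y}\le h\sqrt{2s}\,|U^\top Q_y|/\sqrt{\rho_y}.$$
If $\gamma$ is a standard Gaussian vector, then $|U^\top Q_y|=\sqrt{\pi/2}\,\mathbf E|\langle U\gamma,Q_y\rangle|$ and $\mathbf E|U\gamma|\le1$. Summing gives $|J|/2\le\sqrt{\pi s}\,Z$. Taking expectations, $N\le2\sqrt{\pi s}(\sqrt N+2\sqrt s)$, which implies $N\le25s$. □

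**Theorem 2.** *Every $h$-hereditary box of $n\times m$ matrices contains a matrix of max-norm at most $96h\sqrt{\log4n}$. In particular,*
$$\mathrm{mc}(Y)\le96\sqrt{\log4n}\;\mathrm{htc}(Y),\qquad\|X\|_{\max}\le96\sqrt{\log4n}\;\|X\|_{\rm her}.$$

*Proof.* Let $M$ be the least max-norm in the box. Separating the box from the open max-norm ball of radius $M$ gives a matrix $A$ with $\|A\|_{\infty\to1}\le1$ and $\sum\ell_{xy}(A_{xy})\ge M$. Factor $A$ by Theorem 1.

Replace $p_x$ by the least power of two that is at least $\max(p_x,1/n)/4$. Do the same for $q_y$, with $m$ in place of $n$, and rescale $Q$ accordingly. Now $\sum p_x\le1$, $\sum q_y\le1$, $\|Q\|_2\le8$, and
$$M\le\sum_{x,y}\sqrt{p_xq_y}\,\ell_{xy}(Q_{xy}).$$
The vector $p$ takes at most $L=\log4n$ values. If $I$ is the set on which it equals $v$, then $v\le1/|I|$. By Lemma 2, the entries with $x\in I$ and $q_y\le v$ contribute at most $48h\sqrt{v|I|}$. Summing over $v$ gives at most $48h\sqrt L$. The entries with $q_y>p_x$ involve at most $L$ values of $q$, and the transposed argument gives the same bound for them. □

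## 4 Gaps Without a Hard Submatrix

Our examples spread their difficulty over sets of rows of very different sizes, so that no uniform weighting can see much of it.

### 4.1 A Substitution

**Lemma 3 (following [7, 9]).** *Let $d$ and $g_1<\dots<g_L$ be positive integers with $2^{g_1}\ge2d$ and $g_{j+1}\ge(1+1/d)g_j$. Put $n=2^{g_L}$ and $n_j=n2^{-g_j}$. Arrange a set of* slots *in $L$ levels, where level $j$ consists of $d$ blocks of $n_j$ slots. There is a bipartite graph between the slots and $n$ columns such that:*

1. *Each column has exactly one neighbor in each block.*
2. *For $j<L$, any set of at most $dn_{j+1}$ slots from levels $1,\dots,j$ spans, with the columns, an $8d$-degenerate graph.*

*Proof.* Choose the neighbors independently and uniformly. If the second property fails, a subgraph on some $s\le dn_{j+1}$ of these slots has minimum degree above $8d$. By adding or removing columns, we find $s$ slots and $s$ columns spanning at least $8ds$ edges.

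There are at most $n$ slots in all, and a fixed choice spans at most $s^2/n_j$ edges in expectation. Write $s=dn_j2^{-z}$, so that $dz\ge g_j$ and $n/s\le2^{2dz}$. By the Chernoff and union bounds, the probability of failure for given $j,s$ is at most
$$\Big[(en/s)^2\,(e2^{-z}/8)^{8d}\Big]^s\le2^{-4dzs}\le2^{-4g_js}.$$
These probabilities sum to less than one. □

Let $B$ be a zero-one matrix with $b$ rows, and label each edge $(v,y)$ of this graph by a column $c(v,y)$ of $B$. Define a matrix $B^*$ with $b$ rows for each slot $v$ by
$$B^*_{(v,x),y}=B_{x,c(v,y)}\ \text{ if }(v,y)\text{ is an edge},\qquad B^*_{(v,x),y}=0\ \text{ otherwise}.$$
Define $\omega(B)$ in the same way as $\|B\|_{\rm her}$, but allowing $J$ to contain repeated columns. The sign matrix $2B-1$ then satisfies $\|2B-1\|_{\rm her}\le2\omega(B)+1$.

**Lemma 4.** *If $2^{g_{j+1}-g_j}\ge4b$ for all $j$, then $\omega(B^*)\le(3\sqrt d+8d)\,\omega(B)+\sqrt{8d}$. If also $b=1$, then $\omega(B^*)\le9\sqrt d$.*

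*Proof.* Fix $s$ rows and $t$ columns, with columns possibly repeated. A set of edges meeting each column at most once gives a block diagonal part of this submatrix. By Cauchy–Schwarz its trace-norm is at most $\omega(B)\sqrt{s't}$, where $s'$ is the number of rows involved. So if $s_i$ of the chosen rows lie in level $i$, that level contributes at most $\omega(B)\sqrt{ds_it}$.

Let $j<L$ be the largest index with $dn_{j+1}\ge s$, or zero if there is none. For $i\ge j+3$ we have $s_i\le bdn_i\le s4^{-(i-j-2)}$. The levels above $j$ therefore contribute at most $3\omega(B)\sqrt{dst}$.

In the other levels the chosen rows meet at most $s$ slots. By Lemma 3 the edges at these slots can be oriented with out-degrees at most $8d$. The edges leaving columns contribute at most $8d\,\omega(B)\sqrt{st}$. The edges leaving slots give a matrix with at most $8d$ ones in each row. Its max-norm is at most $\sqrt{8d}$ and is unaffected by repeating columns, so it contributes at most $\sqrt{8dst}$. If $b=1$, this last bound also applies to the edges leaving columns, and $\omega(B)\le1$. □

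For lower bounds, define an *$(\alpha,\zeta)$-witness* for $B$ to be a matrix $A$ that is nonnegative where $B=1$ and nonpositive where $B=0$, whose columns $A_y$ have unit $\ell_1$ norm, and such that
$$\mathbf E_y\langle u,A_y\rangle^2\le\alpha,\qquad|\mathbf E_y\langle u,A_y\rangle|\le\zeta$$
for every sign vector $u$ and a uniformly random column $y$. The distribution proportional to $|A_{xy}|$ then gives $2B-1$ discrepancy at most $\sqrt\alpha$. Thus $\mathrm{mc}(2B-1)\ge1/(2\sqrt\alpha)$.

**Lemma 5.** *Suppose $B$ has an $(\alpha,\zeta)$-witness and $B^*$ has $r$ rows. Put $\xi=2\sqrt{r/n}$. For some choice of labels, $B^*$ has an $\big(\frac{\alpha}{dL}+\zeta^2+\xi,\ \zeta+\xi\big)$-witness.*

*Proof.* Choose the labels independently and uniformly. Build $A^*$ from $A/(dL)$ as $B^*$ was built from $B$. For fixed $u$, the number $\langle u,A^*_y\rangle\in[-1,1]$ is an average of $dL$ independent terms. Its mean has absolute value at most $\zeta$, and its second moment is at most $\alpha/(dL)+\zeta^2$. Different columns are independent. By Hoeffding's inequality, the required bounds fail for $u$ with probability at most $3e^{-2r}<2^{-r}$. □

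### 4.2 Two Gaps

Let $B_0=(0\ \ 1)$. It has $\omega(B_0)=1$ and the $(1,0)$-witness $(-1\ \ 1)$. Below we pad the final zero-one matrix with zero rows to make it square.

**Theorem 3.** *For infinitely many $n$ there is an $n\times n$ sign matrix $Y$ with $\|Y\|_{\rm her}=O(\sqrt{\log n})$ and $\mathrm{mc}(Y)=\Omega(\log n)$. Hence both inequalities of Theorem 2 are tight up to constant factors.*

*Proof.* Substitute $B_0$ with $d=2L$ and $g_j=8(L+j)$, so that $n=2^{16L}$. Lemma 4 gives $\omega(B_0^*)=O(\sqrt L)$. In Lemma 5 we have $\xi\le4\sqrt L\,2^{-4L}\le1/(2L^2)$. Therefore $\mathrm{mc}(2B_0^*-1)\ge L/2$. □

**Theorem 4.** *For every integer $t\ge1$ there are $c_t>0$ and arbitrarily large $n\times n$ sign matrices $Y$ with*
$$\mathrm{htc}(Y)\le\|Y\|_{\rm her}\le3\cdot14^t,\qquad\mathrm{mc}(Y)\ge c_t(\log\log n)^{t/2}.$$
*These matrices have $\mathrm{rcc}(Y)\ge\frac t2\log\log\log n-O_t(1)$.*

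*Proof.* Let $L$ be large and substitute $t$ times, with $d=1$. Suppose $B_{i-1}$ has $N_{i-1}$ columns and at most that many rows. Obtain $B_i=B_{i-1}^*$ using $g_j=2^jL\log N_{i-1}$. Then $B_i$ has at most $2^{-L}N_i$ rows, so $\xi\le2^{1-L/2}$ at every stage.

Lemma 4 gives $\omega(B_i)\le11\omega(B_{i-1})+3\le14^i$. Lemma 5 gives a witness for $B_t$ with $\alpha\le L^{-t}+O_t(2^{-L/2})$. Finally, $\log N_i=L2^L\log N_{i-1}$, so $\log\log N_t\le2tL$. The bound on $\mathrm{rcc}$ follows from (2). □

## 5 Bounded Hereditary Trace-Complexity

We now show that polynomial growth in $\log\log n$ is the worst possible.

**Theorem 5.** *For every $h$ there is a $C$ such that every sign matrix $Y$ with at most $n$ rows and columns, $n\ge16$, and $\mathrm{htc}(Y)\le h$ satisfies*
$$\mathrm{rcc}(Y)\le C\log\log\log n,\qquad\mathrm{mc}(Y)\le(\log\log n)^C.$$

For the induction we need a hypothesis that survives small perturbations. Fix $K_0=2^{50}$.

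**Definition 1.** *A distribution on the entries is* flat *if, for some $s$, it is supported on at most $s$ rows or on at most $s$ columns, and every row and every column has mass at most $K_0/s$. A sign matrix $Y$ is* $\delta$-tame *if $\mathrm{disc}_\mu(Y)\ge\delta$ for all flat $\mu$.*

**Lemma 6.** *If $\mathrm{htc}(Y)\le h$, then $Y$ is $1/(96K_0h)$-tame.*

*Proof.* Let $\mu$ be flat, say on $s$ rows, and factor $\mu\circ Y$ by Theorem 1. We may take $Q_{xy}=0$ where $p_xq_y=0$. For the box $\mathrm{SP}^1(Y)$ we then have $\ell_{xy}(Q_{xy})=|Q_{xy}|$. Delete the rows with $p_x>4K_0/s$ and the columns with $q_y>4K_0/s$. Each deletion removes $\mu$-mass at most $1/4$. Lemma 2, with weights $q_y/(4K_0)$, bounds the remaining mass by $24K_0h\|Q\|_2\le48K_0h\,\mathrm{disc}_\mu(Y)$. □

Write $\lambda=\log\log\log n$. By Lemmas 1 and 6 and inequality (2), Theorem 5 is a consequence of the following.

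**Theorem 6.** *If $Y$ is $\delta$-tame, has at most $n$ rows and columns, and $\mathrm{ld}(Y)+\mathrm{ld}(Y^\top)\le d$, then $\mathrm{rcc}(Y)=O_{d,\delta}(\lambda)$.*

We use induction on $d$, for all $\delta$ at once. If $d=0$ the matrix is constant. For the rest of the section, fix $Y,d,\delta$ and assume the theorem for $d-1$. Constants may depend on $d$ and $\delta$, and a protocol is *cheap* if it costs $O(\lambda)$ bits. We may assume that $n$ is sufficiently large and that $Y$ has no repeated rows or columns.

### 5.1 Reduction to Unbalanced Distributions

Call a distribution *$K$-regular* if it is supported on a rectangle $I\times J$, with row masses at most $K/|I|$ and column masses at most $K/|J|$.

**Lemma 7.** *Under a $K$-regular distribution, $K\ge4$, some protocol of cost $O(\log\log K)$ has correlation at least $\delta/2$.*

*Proof.* If $K\le K_0$ the distribution is flat, and two bits give correlation $\delta$. Otherwise put $L=3\log K$. Discard the rows of mass below $1/(K|I|)$, and split the others into at most $L$ classes in which the masses agree within a factor of two. Do the same for the columns.

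The players announce their classes. They output zero if an input was discarded, or if the resulting rectangle has mass below $L^{-3}$. This happens with probability at most $2/K+1/L\le2/L$. Otherwise the conditional distribution is $2L^3$-regular, and they recurse.

Since $2L^3\le\sqrt K$, the value of $L$ at least halves in each round, and it exceeds $150$ in every round. The total mass lost is therefore less than $1/2$. A round costs $O(\log L)$ bits, and these costs sum to $O(\log\log K)$. □

The main work is in the next lemma, which is proved in Section 5.3.

**Lemma 8.** *There are constants $C_1,\eta>0$ such that the following holds with $k=\lceil2^{C_1\lambda}\rceil$. Let $W\ge\log n$. If a distribution is supported on a set of $s$ rows, with row masses at most $W/s$ and column masses at most $W^{-k^2}/s$, then some cheap protocol has correlation at least $\eta$.*

*Proof of Theorem 6.* By the minimax theorem and repetition, it suffices to obtain constant correlation cheaply under each distribution $\mu$. Output zero on rows and columns of mass below $n^{-2}$. Give the others the *levels*
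$$a(x)=\lfloor\log(1/\mu(x))\rfloor,\qquad b(y)=\lfloor\log(1/\mu(y))\rfloor.$$
These are $m$-bit integers with $m=O(\log\log n)$.

Add a common random shift from $\{0,\dots,2^m-1\}$ to all levels. For each entry, let $2^j$ be the length of the smallest dyadic interval containing both shifted levels. Call the entry *bad* if $a\ne b$ and $2^j>64|a-b|$. Each entry is bad with probability at most $1/32$. Fix a shift for which the bad entries have mass at most $1/32$.

The first difference between two $(m+1)$-bit strings can be found, with arbitrarily small constant error, using $O(\log m)=O(\lambda)$ bits [16]. The players use this to find $j$. They then exchange the leading $z$ of the last $j$ bits of their shifted levels, or all $j$ bits if $j\le z$. Here $z=O(\lambda)$ is the least integer with $2^{z-6}\ge2k^2+4$.

Both players now know a rectangle $I\times J$ containing their input. Its row levels lie in an interval of $w=2^{\max(j-z,0)}$ integers, as do its column levels. These rectangles partition the remaining entries. Each row or column meets at most $N_0=(m+2)2^z$ of them, and $8N_0\le\log n$.

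Call a rectangle *useful* if it contains an entry that is not bad, and its mass is at least $(\mu(I)+\mu(J))/(8N_0)$, where $\mu(I),\mu(J)$ are marginal masses. Useful rectangles have total mass at least $1-\frac2n-\frac1{32}-\frac14\ge\frac12$. Conditioned on a useful rectangle, $\mu$ is $8N_02^w$-regular. If $2^w\le\log n$, Lemma 7 gives a cheap protocol for it.

Otherwise put $W=2^{2w}$ and $s=|I|$. The conditional row masses are at most $W/s$. Some entry has $|a-b|\ge2^{z-6}w$. After transposing if necessary, every entry of the rectangle thus has $b-a\ge(2k^2+2)w$. The conditional column masses are at most
$$8N_0\,2^{1-(2k^2+2)w}/s\le W^{-k^2}/s,$$
so Lemma 8 applies.

The players run the appropriate protocol on useful rectangles and output zero elsewhere. If the error in finding $j$ is small enough, the correlation is at least $\min(\delta/2,\eta)/4$. □

### 5.2 Querying a Random Column

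The induction hypothesis lets the players evaluate $Y$ at a random column drawn from a large set. The proof uses the good sets of Malliaris and Shelah [10].

**Lemma 9.** *Fix a constant $0<\epsilon<\min(\delta/4,2^{-d-1})$. Let $\beta$ be a distribution on columns with largest atom $\beta_{\max}$. Every partition of its support into at most $\epsilon^{d+2}/\beta_{\max}$ classes has a refinement with the following property. Let $(x,y)$ have column marginal $\beta$, and let Bob draw $y'$ from $\beta$ conditioned on the part containing $y$. Then a cheap protocol computes $Y_{xy'}$ with error probability at most $3\epsilon$.*

*Proof.* Call a set of columns *good* if, in every row, the minority sign has at most an $\epsilon$ fraction of its weight. A set that is not good has a subset with smaller Littlestone dimension and more than an $\epsilon$ fraction of its weight. So every set contains a good subset with at least an $\epsilon^d$ fraction of its weight.

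Remove such subsets from each class until its remaining weight is below $\epsilon^{-d-1}\beta_{\max}$. The leftover columns have total weight at most $\epsilon$, and become singleton parts. In each removed subset, every column has relative weight at most $\epsilon$. Let $Y'$ have one column for each removed subset, consisting of its majority signs. We check that the induction hypothesis applies to $Y'$.

1. $\mathrm{ld}(Y')<\mathrm{ld}(Y)$. Otherwise take a tree of depth $\mathrm{ld}(Y)$ shattered by $Y'$. In the subset corresponding to a leaf, the columns agreeing with the whole path have relative weight at least $1-d\epsilon>\epsilon$. There are thus at least two of them, and some row separates them. This extends every leaf, a contradiction.
2. $\mathrm{ld}(Y'^\top)\le\mathrm{ld}(Y^\top)$. Shattering a tree of depth at most $d+1$ requires at most $2^{d+1}$ rows. Each subset contains a column that agrees with its majority on all these rows.
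3. $Y'$ is $\delta/2$-tame. Given a flat distribution, replace each column of $Y'$ by a random member of its subset. The chosen columns are distinct, so the distribution remains flat. The expected mass of changed entries is at most $\epsilon$, so the original discrepancy is at least $\delta-2\epsilon$.

The players run a cheap protocol for $Y'$ with error $\epsilon$. They can also fail if $y$ is a leftover column, or if $Y_{xy'}$ is a minority sign. Each of these has probability at most $\epsilon$. □

### 5.3 Unbalanced Distributions

For a measure $\sigma$ on the entries, define
$$\phi_D(\sigma)=\max_\Gamma\sum_y\max_z\sigma(\Gamma(z)\times\{y\}).$$
Here $\Gamma$ ranges over graphs on the rows, with loops allowed, whose neighborhoods $\Gamma(z)$ have size at most $D$. This functional is monotone, homogeneous and subadditive. If $P$ is a Markov kernel on columns, write $\sigma P$ for the measure obtained by moving $y$ according to $P$ and keeping $x$. Since a maximum of sums is at most the sum of maxima, $\phi_D(\sigma P)\le\phi_D(\sigma)$.

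When $\phi_D$ is small, a distribution can be flattened by sampling rows. The following lemma is proved in the Appendix.

**Lemma 10.** *There are $c\ge1$ and $0<\theta<1$, depending only on $\delta$, such that the following holds for large $W$. Let $\sigma$ be a distribution supported on a set of $s\le2^W$ rows, with row masses at most $W/s$, column masses at most $W^{-c}/s$, and $\phi_{W^c}(\sigma)\le\theta$. Then $\mathrm{disc}_\sigma(Y)\ge\theta$.*

To prove Lemma 8 we separate the entries into scattered ones, which Lemma 10 lets us predict, and clustered ones, whose distribution is partly preserved when the column is resampled. If no cheap protocol has noticeable correlation, we show that both signs remain present among the clustered entries, even after several queries. This forces an online learner to make too many mistakes.

*Proof of Lemma 8.* We first fix constants. For $0<\alpha\le1$ define
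$$\tau_1=1,\qquad\gamma_j=\alpha\tau_j/100,\qquad\tau_{j+1}=(\theta\gamma_j)^2/8,\qquad F(\alpha)=\gamma_{10}\tau_{11}.$$
Put $\alpha_0=1$ and $\alpha_{m+1}=F(\alpha_m/4)/2$. Let $\epsilon\le\alpha_{d+1}/(12(d+1))$ be the reciprocal of an integer, small enough for Lemma 9.

Each protocol below uses Lemma 9 at most $d+1$ times, and sends a further number of bits that depends only on $d$ and $\delta$. Its cost is thus at most $C_2\lambda$, with $C_2$ independent of $k$. Set $C_1=2C_2+1$.

**Sparsifying the Columns** Let $\mu^*$ be the given distribution and $\beta$ its column marginal. Independently for each $y$, replace $\mu^*(\cdot\mid y)$ by the empirical distribution of $k$ independent samples. Call the result $\mu$. With positive probability,
$$\max_x\mu(x)\le2W/s,\qquad\|(\mu-\mu^*)\circ Y\|_{\infty\to1}\le2/\sqrt k.$$
Indeed, the first bound fails with probability at most $s\exp(-W^{k^2}/3)$, by the Chernoff bound. For the second, fix the row signs $u$. The maximum over column signs is a sum of independent terms in $[0,2\beta(y)]$, with total expectation at most $1/\sqrt k$. By Hoeffding's inequality it exceeds $2/\sqrt k$ with probability at most $\exp(-sW^{k^2}/(2k))$, and there are only $2^s$ choices of $u$.

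Correlations under $\mu$ and $\mu^*$ now differ by at most $2^{C_2\lambda+1}/\sqrt k\le\epsilon/2$. We take $\eta=\epsilon/2$, and suppose for a contradiction that
$$\text{every protocol of cost at most }C_2\lambda\text{ has correlation at most }\epsilon\text{ under }\mu.\tag{3}$$

**Predicting Scattered Entries** Draw $y$ from $\beta$, and draw $x,x'$ independently from $\mu(\cdot\mid y)$. Let $G$ be the graph on rows that joins the pairs occurring with probability greater than $W^{-4c-1}/s$. Its degrees are at most $2W^{4c+2}$. Define
$$\kappa(x,y)=\mu(G(x)\mid y),$$
which measures how clustered an entry is.

For $\tau\ge1/W$, the restriction of $\mu$ to $\{\kappa\le\tau\}$ has $\phi_{W^{2c}}\le\sqrt{2\tau}$. To see this, fix $\Gamma$ of degree at most $W^{2c}$. By Cauchy–Schwarz, the square of the sum defining $\phi$ is at most the probability that $\kappa(x,y)\le\tau$ and that $x,x'$ have a common $\Gamma$-neighbor. Pairs adjacent in $G$ contribute at most $\tau$. There are at most $sW^{4c}$ other relevant pairs, and they contribute at most $1/W$.

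Now let $0<\gamma<1$ be a constant, let $\sigma\le\mu$ be supported on $\{\kappa\le(\theta\gamma)^2/8\}$, and let $P$ be a kernel preserving $\beta$. We claim that some sign matrix $f$, computed by a deterministic protocol of constant cost, satisfies
$$(\sigma+\sigma P)(f\ne Y)\le2\gamma.\tag{4}$$
This is trivial if the total mass is below $\gamma$. Otherwise, every distribution $\rho\le(\sigma+\sigma P)/\gamma$ satisfies the hypotheses of Lemma 10, with $W^2$ in place of $W$. We apply the minimax argument of the hard-core lemma [17]. It gives a random rank-one sign matrix whose mean $X$ satisfies $\int X\circ Y\,d\rho\ge\theta$ for all such $\rho$. The set where $X_{xy}Y_{xy}<\theta$ must then have $(\sigma+\sigma P)$-mass below $\gamma$. A majority vote of constantly many samples errs on each other entry with probability at most $\gamma/2$. Fixing the samples proves (4).

**Resampling the Column** We claim that for every measure $\nu\le\mu$ there is a kernel $P_\nu$, preserving $\beta$, such that
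$$\int\psi\,d(\nu P_\nu)\ge\int\kappa\psi\,d\nu-2\epsilon\qquad\text{for all }0\le\psi\le1.\tag{5}$$
Moreover, if $y$ has law $\beta$ and Bob draws $y'$ from $P_\nu(y,\cdot)$, then one use of Lemma 9 computes $Y_{xy'}$ with error at most $3\epsilon$. We call this a *query*.

Let $r=\epsilon^{-2}$. For each $y$ sample rows $a_1(y),\dots,a_r(y)$ from $\mu(\cdot\mid y)$. Let $\hat\kappa(x,y)$ be the fraction of them that are adjacent to $x$ in $G$. Fix samples for which $\int|\hat\kappa-\kappa|\,d\mu\le\epsilon$. Obtain $\bar\nu$ by rounding the density $\nu/\mu$ down to a multiple of $\epsilon$. This loses mass at most $\epsilon$.

For each $i\le r$, classify the columns by the row $a_i(y)$ and the vector
$$\big(\bar\nu(x,y)/\beta(y)\big)_{x\in G(a_i(y))}.$$
Its entries are multiples of $\epsilon/k$ with sum at most one. So there are at most $sW^{(4c+3)k/\epsilon}\le\epsilon^{d+2}/\beta_{\max}$ classes. Refine them by Lemma 9, and let $P_i$ resample within parts. By the definition of the classes, $\bar\nu P_i(x,y)=\bar\nu(x,y)$ whenever $x\in G(a_i(y))$. The average $P_\nu$ of the $P_i$ thus satisfies $\nu P_\nu\ge\hat\kappa\bar\nu$, which gives (5). To make a query, Bob first chooses and announces $i$.

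**Both Signs Are Clustered** Let $\alpha=\alpha_m/4$ for some $m\le d$. Consider a protocol that makes at most $d$ queries, after which Bob accepts or rejects. Suppose it accepts with probability at least $\alpha$ under $\mu$. Let $\nu\le\mu$ be the measure of accepted inputs, and $|\nu|$ its mass. We claim that
$$\int_{Y=b}\kappa\,d\nu\ge F(\alpha)\qquad\text{for both }b=\pm1.\tag{6}$$

Suppose this fails for $b$. Choose $j\le10$ with $\nu(\tau_{j+1}<\kappa\le\tau_j)\le|\nu|/10$. Take $f$ from (4), with $\gamma=\gamma_j$, $P=P_\nu$, and $\sigma$ the restriction of $\nu$ to $\{\kappa\le\tau_{j+1}\}$.

Run the protocol and independently draw $y'$ from $P_\nu(y,\cdot)$. Let $E$ be the event that Bob accepts and $f_{xy'}\ne Y_{xy'}$. Splitting according to whether $\kappa(x,y)\le\tau_{j+1}$ gives
$$\Pr(E,\ Y_{xy}=b)\le2\gamma+F(\alpha)/\tau_{j+1}\le3\gamma.$$
The players can test $E$, with error at most $3\epsilon$, using one more query. Apply (3) to the protocol that outputs $-b$ when the test reports $E$, and zero otherwise. We get $\Pr(E,\ Y_{xy}=-b)\le3\gamma+4\epsilon$. Hence
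$$\nu P_\nu(f\ne Y)=\Pr(E)\le6\gamma+4\epsilon.$$
By (5), $\int_{f\ne Y}\kappa\,d\nu\le6\gamma+6\epsilon\le12\gamma$. Adding the errors in the three ranges of $\kappa$,
$$\nu(f\ne Y)\le2\gamma+|\nu|/10+12\gamma/\tau_j\le|\nu|/4.$$
So outputting $f_{xy}$ on acceptance, and zero otherwise, has correlation at least $\alpha/2>\epsilon$. This contradicts (3) and proves (6).

**Too Many Mistakes** Draw $(x,y_0)$ from $\mu$, and let $y_0,y_1,\dots$ be a walk with kernel $P_\mu$. Fix an online algorithm that predicts an unknown row of $Y$ with at most $d$ mistakes. Present it with the entries of row $x$ in the reverse order $y_m,\dots,y_1$. Let $p_m$ be the probability that all $m$ predictions are wrong. We prove $p_m\ge\alpha_m$ for $m\le d+1$, starting from $p_0=1$.

Suppose $m\le d$ and $p_m\ge\alpha_m$. For some sign $b$, the following event has probability at least $\alpha_m/2$: all $m$ predictions are wrong, and the next prediction, for $y_0$, is $-b$. Every $y_i$ has law $\beta$, so Bob can test this event with $m$ queries and error at most $3m\epsilon\le\alpha_m/4$. Thus (6) applies to the test.

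Let $\psi(x,y)$ be the probability, for a walk starting at $y_0=y$, that the algorithm errs on all of $y_m,\dots,y_0$ in row $x$. By (6), $\int\kappa\psi\,d\mu\ge2\alpha_{m+1}-3m\epsilon$. The pair $(x,y_1)$ has law $\mu P_\mu$. Therefore (5) gives
$$p_{m+1}=\int\psi\,d(\mu P_\mu)\ge2\alpha_{m+1}-(3m+2)\epsilon\ge\alpha_{m+1}.$$
In particular $p_{d+1}>0$, contradicting the mistake bound. □

## 6 Discussion

Hidden submatrices account for the gap between trace-complexity and max-complexity up to a factor of $\sqrt{\log n}$. The remaining factor comes from difficulty spread across many scales. For real matrices, rescaling Theorem 3 shows that the full factor can occur with $\|X\|_{\rm her}=1$. For sign matrices of bounded hereditary trace-complexity, the gap is only polynomial in $\log\log n$.

**Partially Observed Matrices** Theorem 2 applies to partial sign matrices, since an unobserved entry corresponds to the interval $\mathbb R$. Theorem 5 does not. A counterexample is the Haar matrix, which was also used for discrepancy gaps in [18]. Its rows are the internal nodes of a complete binary tree of depth $L$, and its columns are the leaves. An entry is $+1$ or $-1$ if the leaf lies under the left or right child of the node, and is otherwise unobserved.

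Given $s$ rows and $t$ columns, fill each row with its majority sign and then correct the minority entries. At most $t/m$ nodes have $m$ chosen leaves under each child. The resulting trace-norm is therefore at most $\sqrt{st}+2\sum_{i\le s}\sqrt{t/i}\le5\sqrt{st}$. On the other hand, filling the unobserved entries with zeros makes the rows orthogonal. So the uniform distribution on observed entries has discrepancy at most $1/\sqrt L$, and the max-complexity is at least $\frac12\sqrt{\log n}$.

**Open Issues** Theorem 4 shows that the exponent in Theorem 5 is $\Omega(\log h)$. Our upper bound on it is enormous, and its true growth remains open. We also do not know whether a sign matrix with bounded $\|Y\|_{\rm her}$ must have $\|Y\|_{\max}$ polynomial in $\log\log n$. Our protocols give only an entrywise approximation of $Y$ with such a max-norm.

## A Flattening by Sampling Rows

We prove Lemma 10, using sampling estimates similar to those for the cut-norm in [19]. We need the following bound [20, Theorem 4.1.1]. For $s\times s$ matrices $B_i$ and independent random signs $\varepsilon_i$,
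$$\mathbf E\Big\|\sum\varepsilon_iB_i\Big\|_2\le\sqrt{2v\ln2s},\qquad v=\max\Big(\Big\|\sum B_iB_i^\top\Big\|_2,\ \Big\|\sum B_i^\top B_i\Big\|_2\Big).\tag{7}$$

Take $r=\lceil32/\delta^2\rceil$, $\theta=1/(100r^3)$ and $c=6r+10$. Suppose $\mathrm{disc}_\sigma(Y)<\theta$. We construct a flat distribution of discrepancy less than $\delta$. Throughout, $o(1)$ refers to $W\to\infty$. Note that $s>W^c$, since otherwise the complete graph would give $\phi_{W^c}(\sigma)=1$.

Let $\Pi$ be the law of $(y,x_1,\dots,x_r)$, where $y$ has the column marginal of $\sigma$ and the $x_i$ are independent samples from $\sigma(\cdot\mid y)$. Call a pair of rows *heavy* if it equals $(x_1,x_2)$ with probability above $W^{1-c}/s$. Heavy pairs form a graph of degree at most $W^c$, so their total probability is at most $\theta$. Call a row *light* if $\sigma(x)<1/(Ws)$. Obtain the measure $\Pi_0$ by deleting all tuples that contain a light row, or a heavy pair in two distinct positions. The deleted mass is at most $r^2\theta+o(1)$.

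Put $N=s/W^2$. For a row that is not light, let $\pi_x=N\sigma(x)\in[W^{-3},W^{-1}]$. For each such $x$ and each position $i$, independently let $\zeta_{i,x}$ equal $1/\pi_x$ with probability $\pi_x$, and zero otherwise. Define
$$\Pi_1(y,x_1,\dots,x_r)=\Pi_0(y,x_1,\dots,x_r)\prod_i\zeta_{i,x_i}.$$
Let $\sigma'$ be the average over $i$ of the $(x_i,y)$-marginals of $\Pi_1$. It is supported on the set $S$ of rows for which some $\zeta_{i,x}\ne0$. Since $N\to\infty$, we have $|S|=(1+o(1))rN$ with probability $1-o(1)$.

**The Row Masses** Write $\Pi_1(x_i=x)=\zeta_{i,x}Z_{i,x}$, where $Z_{i,x}$ is independent of $\zeta_{i,x}$ and has mean $\Pi_0(x_i=x)\le\sigma(x)$. Two tuples contribute independently to $Z_{i,x}$ unless they share a row in another position. Hence
$$\mathrm{Var}\,Z_{i,x}\le W^{6r}\sum_{j\ne i}\sum_{x'}\Pi_0(x_i=x,x_j=x')^2\le rW^{6r+2-c}\sigma(x)^2.$$
Let $m_x$ count the nonzero $\zeta_{i,x}$. Then $\frac1r\sum_i\zeta_{i,x}\sigma(x)=m_x/(rN)$ and $\mathbf E\sum_x(m_x-1)_+\le r^2N/W$. Together these estimates give
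$$\mathbf E\sum_{x\in S}\Big|\sigma'(x)-\frac1{rN}\Big|\le r^2\theta+o(1).\tag{8}$$

**The Discrepancy** For $i\ne j$ define the $s\times s$ matrix
$$A^{ij}_{xx'}=\sum_y\Pi_1(y,\,x_i=x,\,x_j=x')\,Y_{xy}Y_{x'y}.$$
Let $M$ be the total mass of $\Pi_1$. Applying Cauchy–Schwarz to $\frac1r\sum_iu_{x_i}Y_{x_iy}$ gives
$$\mathrm{disc}_{\sigma'}(Y)^2\le M\Big(\frac Mr+\frac1{r^2}\sum_{i\ne j}\|A^{ij}\|_{\infty\to1}\Big).\tag{9}$$

With $\Pi$ in place of $\Pi_1$, the matrix $A^{ij}$ would have norm at most $\mathrm{disc}_\sigma(Y)<\theta$. With $\Pi_0$, its norm would be at most $2r^2\theta+o(1)$. Now introduce the factors $\zeta_{l,\cdot}$ one position $l$ at a time, conditioning on the earlier ones, and call the current matrix $A$. We show that each step raises the expected norm by $o(1)$. Put
$$a=W^{3r+1-c}/s,\qquad b=W^{3r+1}/s.$$
At every stage, $a$ bounds the marginals of two row positions and $b$ bounds those of one. Note that $sW^3\sqrt{ab}=1/W$.

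If $l\notin\{i,j\}$, the change in $A$ is $\sum_x(\zeta_{l,x}-1)B_x$, where $B_x$ is the contribution of the tuples with $x_l=x$. Taking entrywise absolute values, each $|B_x|$ has row and column sums at most $a$, and $\sum_x|B_x|$ has row and column sums at most $b$. So $v\le ab$ in (7). Symmetrize, and use $\zeta_{l,x}\le W^3$ and $\|\cdot\|_{\infty\to1}\le s\|\cdot\|_2$. The expected norm of the change is at most $2\sqrt{2\ln2s}/W$, which is $o(1)$ because $s\le2^W$.

If $l=i$, the new norm is $\max_u\sum_x\zeta_{i,x}|(Au)_x|$, over sign vectors $u$. By (1), its expectation exceeds the old norm by at most
$$2\,\mathbf E\sum_{x'}\Big|\sum_x\varepsilon_x\zeta_{i,x}A_{xx'}\Big|\le2sW^3\sqrt{ab}=o(1).$$
The case $l=j$ is symmetric. We conclude that
$$\mathbf E\,\frac1{r^2}\sum_{i\ne j}\|A^{ij}\|_{\infty\to1}\le2r^2\theta+o(1).\tag{10}$$

**A Flat Distribution** By Markov's inequality, there is an outcome in which the quantities in (8) and (10) are both at most $10r^2\theta=0.1/r$, and $0.9rN\le|S|\le1.1rN$. Then $M\le2$, and (9) gives $\mathrm{disc}_{\sigma'}(Y)^2\le4.2/r<\delta^2/4$.

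Delete the rows of mass above $2/(rN)$. This removes mass at most $0.2/r$, leaves mass at least $1/2$, and does not increase the discrepancy. The column masses are at most $W^{3r-c}/s\le1/(rN)$. After normalization we have a distribution on at most $|S|$ rows in which every row and column has mass at most $5/|S|$. It is flat and has discrepancy less than $\delta$, contradicting the tameness of $Y$. □
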